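\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{\sc Theorem}
\newtheorem{prop}{\sc Proposition}
\newtheorem{lem}{\sc Lemma}
\newtheorem{rem}{\sc Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\clr}{\operatorname{clr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\BB}{\mathbb{B}}
\title{\bf Density-valued time series: Minimax forecasting when the densities are only sampled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary time series of probability densities is observed through $n$ draws at each of $N+1$ dates, and the next density is to be forecast. We assume that the log-densities lie in a known H\"older ball of order $s$ on $[0,1]^p$, that the series is $\rho$-mixing at a summable polynomial rate, and that its conditional mean given the past is an unknown contraction of the current density in the Bayes Hilbert space. We determine the minimax squared forecasting risk up to constants, jointly in $N$ and $n$, under any regularly decaying bound on the quantisation errors of the marginal law. In a long series, the cost of not observing the densities is governed by a Bayes risk under that unknown law, which can be far smaller than the error of density estimation. If the densities lie in an unknown set of Assouad dimension $d$, the minimax risk is of order $N^{-2/(2+d)}+(nN)^{-2/(2+d+p/s)}+n^{-1}$, and a polynomial-time forecast attains it up to logarithms. Dropping the mixing assumption increases the minimax risks by at most a factor of order $\ln^2N$.
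\end{abstract}

\section{Introduction}

Income distributions, cross-sections of returns and regional hospitalisation rates all produce time series of probability density functions (PDFs); Kokoszka et al.\ (2019) compare several ways of forecasting them. The densities themselves are seldom recorded, and each date supplies only a sample. There are thus two sample sizes, the length $N$ of the series and the number $n$ of draws per date. How accurate can a forecast be for a given pair $(N,n)$?

Ferraty and Shang (2025) model such a series by a nonparametric autoregression $f_{t+1}=m(f_t)\oplus\epsilon_t$ in the Bayes Hilbert space. They estimate each density from its own sample and then apply a Nadaraya--Watson estimator with bandwidth $h$. At a fixed, known density $f$, they bound the squared error of their estimator of $m(f)$, in probability, by a quantity of order
\begin{equation}\label{eq:FS}
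h^2+\frac{\mathrm{MISE}}{\pi_f(h)}+\frac{1}{N^{a/(1+a)}\,\pi_f(h)} .
\end{equation}
Here $\pi_f(h)$ is the small ball probability, $a$ is the mixing exponent, and MISE is the mean integrated squared error of the density estimator. This result has no accompanying lower bound, and it does not cover the forecast itself, whose argument $f_{N+1}$ is random and unobserved.

The closest work for independent data has the same form. P\'oczos et al.\ (2013) and Oliva et al.\ (2013) bound the prediction risk of two-step kernel estimators under a doubling condition, for scalar and density responses respectively, and the former leave lower bounds as an open question. Lin and Yao (2021) treat noisy curves on a manifold. All of these bounds contain the error of recovering one object from its own measurements. Minimax results are available for fully observed covariates (Mas, 2012; Meister, 2016; Adcock et al., 2025; Liu, 2026), for linear models (Mas and Roche, 2026; Yan and Yao, 2026), and for regression in a reproducing kernel Hilbert space with sufficiently large samples per distribution (Szab\'o et al., 2016).

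We determine the minimax risk of the forecasting problem, for uniformly H\"older log-densities and martingale difference errors. The MISE turns out not to be the relevant quantity. The other dates reveal where the densities lie, and the last sample then only has to locate $f_{N+1}$ among them. For example, take twice differentiable densities on an interval, regularly distributed on an unknown $d$-dimensional set. With $\mathrm{MISE}\asymp n^{-4/5}$, the best value of \eqref{eq:FS} and the minimax forecasting risk are respectively of order
\[
N^{-\frac{2a}{(1+a)(2+d)}}+n^{-\frac{8}{5(2+d)}}
\qquad\text{and}\qquad
N^{-\frac{2}{2+d}}+n^{-1}.
\]
The set need not be linear or smooth. Our results also cover infinite-dimensional marginal laws, and rough or multivariate densities, for which a third regime appears.

Several ingredients are borrowed. Pooling across related densities goes back to empirical Bayes (Robbins, 1956) and, for linear families, to Kneip and Utikal (2001). Our first step uses progressive mixtures (Yang and Barron, 1999) in a hierarchical form related to Baxter (1997). The truncated expansion in Lemma~\ref{lem:Z} follows an idea of Robins et al.\ (2008). The fast algorithm builds on local principal components (Kambhatla and Leen, 1997; Allard et al., 2012), and the non-mixing extension on the facility location rule of Meyerson (2001).

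Section~\ref{sec:2} presents the model, the forecast and the minimax theorems. Section~\ref{sec:3} gives the polynomial-time implementation, and Section~\ref{sec:4} concludes. All proofs are in the appendices.

\section{Nonparametric forecasting of sampled densities}\label{sec:2}

\subsection{Bayes Hilbert space and smooth PDFs}

Let $I=[0,1]^p$, let $\|\cdot\|$ be the norm of $\mathcal L^2(I)$, and let $\mathcal L^2_0(I)$ be the subspace of functions with integral zero. The centred log-ratio $\clr f=\ln f-\int_I\ln f$, with inverse $\theta\mapsto e^\theta/\int_Ie^\theta$, identifies the Bayes Hilbert space with $\mathcal L^2_0(I)$ (Egozcue et al., 2006). The operations $\oplus$ and $\ominus$ become addition and subtraction, and $\|f\ominus g\|_\cB=\|\clr f-\clr g\|$. We use the same symbol for a map or a law in both representations.

Fix $s,R>0$. Let $\|\cdot\|_{C^s}$ be the H\"older norm, which controls the derivatives of order at most $\lceil s\rceil-1$ in the supremum norm, and the highest of them in the H\"older seminorm of exponent $s-\lceil s\rceil+1$. Set
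\[
\Theta=\{\theta\in\mathcal L^2_0(I):\|\theta\|_{C^s}\le R\},\qquad \cF=\clr^{-1}(\Theta),\qquad \Lambda=e^{2R}.
\]
The set $\Theta$ is convex, compact, and contained in $\BB=\{x\in\mathcal L^2_0(I):\|x\|\le R\}$. The PDFs in $\cF$ take values in $[\Lambda^{-1},\Lambda]$ and have bounded $C^s$ norms.

\subsection{Model, estimation, and forecasting scheme}

\subsubsection{Model and dependence structure}

We observe $\bX_t=(X_{t,1},\dots,X_{t,n})$ for $1\le t\le N+1$, where $N\ge4$ and $n\ge1$. Write $\theta_t=\clr f_t$, and fix $\kappa\in(0,1)$, $a>1$ and $C_\rho>0$.
\begin{itemize}
\item[(H1)] The process $\{f_t\}_{t\in\mathbb Z}$ is strictly stationary, with marginal law $\mu$ on $\cF$. Given this process, the $X_{t,i}$ are independent and $X_{t,i}$ has density $f_t$.
\item[(H2)] $f_{t+1}=m(f_t)\oplus\epsilon_t$, where $\E(\clr\epsilon_t\mid f_t,f_{t-1},\dots)=0$ and $m$ is $\kappa$-Lipschitz on the Bayes Hilbert space.
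\item[(H3)] For $k\ge1$, the maximal correlation $\rho(k)$ between $\sigma(f_t:t\le0)$ and $\sigma(f_t:t\ge k)$ is at most $C_\rho k^{-a}$.
\end{itemize}
These are the first three hypotheses of Ferraty and Shang (2025), with two additions: the smoothness bound is uniform, and the errors are centred given the whole past. The latter is automatic in their model when the series is Markov. It makes $m(f_{N+1})$ the ideal forecast, so the risk of a forecast $\widehat f$ based on $\bX_1,\dots,\bX_{N+1}$ is
\[
\cR(\widehat f)=\E\|\widehat f\ominus m(f_{N+1})\|_\cB^2=\E\|\widehat f\ominus f_{N+2}\|_\cB^2-\E\|\epsilon_{N+1}\|_\cB^2 .
\]

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed parameters in the hypotheses, and never on $N$, $n$, $\mu$ or $m$. The same holds for the constants implied by $\asymp$. We set
\[
\gamma=\frac{2s}{2s+p},\qquad v_K=\frac KN+\Big(\frac{K}{nN}\Big)^{\gamma},\qquad n'=\lfloor n/2\rfloor,\qquad M=\lfloor N/4\rfloor .
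\]
Let $T_j=\{(j-1)M+1,\dots,jM\}$, and let $\av_T$ denote an average over $t\in T$.

\subsubsection{The forecast}\label{sec:steps}

\paragraph{Step 1: pooled estimation of the current density.}
For a prior $\nu$ on PDFs, the predictive density after $i$ draws at date $t$ is
\[
\nu_{t,i}(x)=\frac{\int g(x)\prod_{j\le i}g(X_{t,j})\,\nu(dg)}{\int\prod_{j\le i}g(X_{t,j})\,\nu(dg)} .
\]
We learn the prior from earlier dates. For $1\le K\le M$, put $h_K=\{K/(nN)\}^{\gamma/2}$ and take an $h_K$-net $\mathcal N_K\subset\cF$ of $\cF$ with $\ln|\mathcal N_K|\le Ch_K^{-p/s}$ (Kolmogorov and Tikhomirov, 1961). Each list in $\mathcal N_K^{2K}$ defines a candidate prior $\nu$, uniform on the list, with weight $w(\nu)=2^{-K}|\mathcal N_K|^{-2K}$.

For a starting date $t_0\le t$ and $n'\le i<n$, let $g_{t_0,t,i}$ be the mixture of the $\nu_{t,i}$ over all candidates, with weights proportional to
\[
w(\nu)\prod_{(t',i')}\nu_{t',i'}(X_{t',i'+1}).
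\]
The product runs over the pairs with $t'\ge t_0$ and $n'\le i'<n$ that precede $(t,i)$ lexicographically. Thus a prior is scored only on the second half of each sample. For $t>M$, let $\widetilde f_t$ be the arithmetic mean of $g_{t_0,t,i}$ over $t-M<t_0\le t$ and $n'\le i<n$. Let $\widetilde\theta_t$ be the projection of $\clr\widetilde f_t$ on $\BB$.

\paragraph{Step 2: cells.}
By $K$-means we mean any algorithm whose mean squared distortion is within a factor $7$ of the optimum; polynomial-time algorithms exist (Ahmadian et al., 2020). Centres are taken to be cluster means. For each $K\le M$, apply $K$-means to $(\widetilde\theta_t)_{t\in T_2}$, with distortion $\widehat e_K^{\,2}$, and let $\widehat K$ minimise $\widehat e_K^{\,2}+v_K$. Denote the centres of the resulting nonempty clusters by $c_k$ and their proportions by $\widehat\pi_k$. Put
\[
D=(nN/\widehat K)^{p/(2s+p)},\qquad \lambda=\frac{1+D/n}{N},\qquad
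\psi(x)=\min_k\Big\{\|x-c_k\|^2+\frac{\lambda}{\widehat\pi_k}\Big\}.
\]
Then $\widehat K\lambda=v_{\widehat K}$ and $D^{-2s/p}\le v_{\widehat K}$. For $t>2M$, let $k(t)$ attain the minimum at $x=\widetilde\theta_t$. The penalty steers dates away from poorly populated cells.

\paragraph{Step 3: regression.}
Responses will be averaged, so they may have a large variance but need a small bias.
\begin{lem}\label{lem:Z}
For every $D\ge1$ there is an explicit statistic $Z_D$ of an $n$-sample, whose values are bounded functions in $\mathcal L^2_0(I)$, such that for all $f\in\cF$,
\[
\|\E_fZ_D-\clr f\|^2\le C(D^{-2s/p}+n^{-1}),\qquad \E_f\|Z_D\|^2\le C(1+D/n).
\]
\end{lem}
Write $Z_t=Z_D(\bX_t)$. Over vectors $\alpha_k$ in the span of $(Z_{t+1})_{t\in T_3}$, minimise, to within $1/N$,
\begin{equation}\label{eq:LS}
\av_{T_3}\|Z_{t+1}-\alpha_{k(t)}\|^2\quad\text{subject to}\quad\|\alpha_k\|\le R,\quad\|\alpha_k-\alpha_l\|\le\|c_k-c_l\| .
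\end{equation}
The forecast is the PDF $\widehat f=\clr^{-1}(\alpha_{k(N+1)})$. Its construction uses $p$, $s$ and $R$, and no other information about the process.

\subsection{Minimax properties}

Two functionals of $\mu$ enter the results. They are the quantisation error and the Bayes risk of recovering a density from $k$ draws when $\mu$ is known:
\[
e_K^2=\inf_{x_1,\dots,x_K}\E\min_{j\le K}\|\theta_1-x_j\|^2,\qquad
\beta_k=\E\|\theta_1-\E(\theta_1\mid X_{1,1},\dots,X_{1,k})\|^2 .
\]
Set $\Delta=\min_{K\ge1}(e_K^2+v_K)$.

\begin{prop}\label{prop}
\begin{itemize}
\item[(i)] Under (H1), Step 1 gives $\E\|\widetilde\theta_t-\theta_t\|^2\le C(\beta_{n'}+n^{-1}+\Delta)$ for every $t>M$.
\item[(ii)] Assume (H1)--(H3). For $t>M$, let $\widetilde\theta_t\in\BB$ be any function of $\bX_1,\dots,\bX_t$, and put
\[
\delta^2=\E\av_{T_2\cup T_3}\|\widetilde\theta_t-\theta_t\|^2+\E\|\widetilde\theta_{N+1}-\theta_{N+1}\|^2.
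\]
Then Steps 2 and 3 give $\cR(\widehat f)\le C(\delta^2+n^{-1}+\Delta)$.
\end{itemize}
\end{prop}
In contrast with \eqref{eq:FS}, the error $\delta^2$ is not divided by a small ball probability. Our first theorem applies to each marginal law separately.

\begin{thm}\label{thm:1}
\begin{itemize}
\item[(i)] Under (H1)--(H3), the forecast of Section~\ref{sec:steps} satisfies
\[
\cR(\widehat f)\le C\left[\beta_{\lfloor n/2\rfloor}+\frac1n+\min_{K\ge1}\Big\{e_K^2+\frac KN+\Big(\frac K{nN}\Big)^{\frac{2s}{2s+p}}\Big\}\right].
\]
\item[(ii)] For every law $\mu$ on $\cF$, there is a Markov chain with marginal $\mu$ satisfying (H1)--(H3) for which every forecast has risk at least $c\beta_n$, even if the law of the chain is known.
\end{itemize}
\end{thm}
The minimum in (i) tends to zero as $N\to\infty$. For every $\mu$, the worst-case cost of sampling in a long series therefore lies between $c\beta_n$ and $C(\beta_{\lfloor n/2\rfloor}+n^{-1})$.

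To obtain matching bounds at all sample sizes, we restrict the complexity of $\mu$.
\begin{itemize}
\item[(H4)] $e_K\le\varepsilon_K$ for all $K$, where $(\varepsilon_K)$ is a given nonincreasing sequence such that, for some fixed $\eta>0$, one has $\varepsilon_1\ge\eta$, $\varepsilon_{2K}\ge\eta\varepsilon_K$ and $\varepsilon_K\le\eta^{-1}\{\ln(2K)\}^{-s/p}$.
\end{itemize}
The last condition loses nothing, since every law on $\cF$ satisfies $e_K\le C\{\ln(2K)\}^{-s/p}$. Hypothesis (H4) is a global version of the small ball conditions of Ferraty and Vieu (2006). Indeed, suppose that $\pi_f(h)=P(\|f_1\ominus f\|_\cB<h)\ge1/K$ throughout the support of $\mu$. A $2h$-separated subset of the support then has at most $K$ points, so $e_K\le2h$.

\begin{thm}\label{thm:2}
With the supremum taken over all processes satisfying (H1)--(H4),
\[
\inf_{\widehat f}\,\sup\cR(\widehat f)\;\asymp\;\min_{K\ge1}\left\{\varepsilon_K^2+\frac KN+\Big(\frac K{nN}\Big)^{\frac{2s}{2s+p}}+\frac{\ln(2K)}n\right\}.
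\]
The forecast of Section~\ref{sec:steps} attains this rate without knowledge of $(\varepsilon_K)$.
\end{thm}
The four terms are the costs of reducing the series to $K$ states, averaging out the errors $\epsilon_t$, learning $K$ densities from $nN$ draws, and recognising the current state. Smoothness enters only the third term, which is absorbed by the others when $s\ge p/2$. The two classical families of small ball probabilities give
\begin{align*}
\varepsilon_K&=K^{-1/d}: &&N^{-2/(2+d)}+(nN)^{-2/(2+d+p/s)}+n^{-1}\ln(2n),\\
\varepsilon_K&=\{\ln(2K)\}^{-1/b},\ 0<b\le p/s: &&(\ln N)^{-2/b}+n^{-2/(2+b)} .
\end{align*}
The logarithm in the first line disappears if the dimension is controlled at every scale, in the sense of Assouad.
\begin{itemize}
\item[(H5)] For a fixed integer $d\ge1$, a fixed $A\ge2\cdot9^d$ and all $0<r\le r'$, any subset of the support of $\mu$ with diameter at most $r'$ and mutual distances at least $r$ has at most $A(r'/r)^d$ points.
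\end{itemize}

\begin{thm}\label{thm:3}
With the supremum taken over all processes satisfying (H1)--(H3) and (H5),
\[
\inf_{\widehat f}\,\sup\cR(\widehat f)\;\asymp\;N^{-2/(2+d)}+(nN)^{-2/(2+d+p/s)}+n^{-1}.
\]
The same forecast attains this rate.
\end{thm}
In particular, the rate $N^{-2/(2+d)}$ of fully observed regression is attainable if and only if $n$ is at least of order $N^{\max(2,\,p/s)/(2+d)}$.

\begin{rem}\rm
Inserting an estimate based on $\bX_{N+1}$ alone into the \emph{true} operator can be worse. Take $\theta_t\equiv\theta$ and $m(x)=\theta+\kappa(x-\theta)$. The resulting risk is $\kappa^2$ times the MISE, whose supremum over $\theta\in\Theta$ is at least of order $n^{-2s/(2s+p)}$. This exceeds the rate of Theorem~\ref{thm:3} once $N$ is a sufficiently large power of $n$.
\end{rem}

Mixing is difficult to verify in infinite dimension, but it matters only through logarithms.

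\begin{thm}\label{thm:4}
For each $K\ge1$ there is a forecast such that, under (H1) and (H2) alone,
\[
\cR(\widehat f)\le C\big(\beta_{\lfloor n/2\rfloor}+n^{-1}+e_K^2+v_K\ln^2N\big).
\]
Hence removing (H3) increases the minimax risks of Theorems~\ref{thm:2} and~\ref{thm:3} by at most a factor $C\ln^2N$.
\end{thm}

\section{Implementation}\label{sec:3}

Step 1 involves exponentially many priors. Under (H5), it can be replaced by an alternation between clustering and principal component analysis.

Let $\Pi_j$ be the orthogonal projection on piecewise polynomials of degree at most $\lceil s\rceil-1$ on the dyadic cubes of side $2^{-j}$, with kernel $\Pi_j(x,y)$. The \emph{projection estimator} from a subsample is the average of $\Pi_j(\cdot,X)$ over its points $X$. Assume $n\ge2$ and put
\[
h^2=(nN)^{-2/(2+d+p/s)}+n^{-1},\qquad K=\min(M,\lceil h^{-d}\rceil),\qquad L=\lceil\log_2n\rceil .
\]
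Let $j\ge0$ be minimal with $2^{-js}\le h$, and let $k_*=\lceil C_*\ln(2n)\rceil$ for a sufficiently large constant $C_*$. For $t\in T_1$, take $L$ disjoint subsamples of $\bX_t$ of size $\lfloor n/L\rfloor$, and set $\bar f^{(0)}_t=0$. For $i=1,\dots,L$:
\begin{enumerate}
\item[1)] Apply $K$-means to $(\bar f_t^{(i-1)})_{t\in T_1}$ in $\mathcal L^2(I)$.
\item[2)] In each cluster, form the matrix whose rows are the projection estimators from the $i$th subsamples, written in an orthonormal basis. Replace it by its best approximation of rank at most $k_*$.
\item[3)] Let $\bar f_t^{(i)}$ be row $t$, projected on the $\mathcal L^2$ ball of radius $\Lambda$.
\end{enumerate}
Finally, clip each $\bar f^{(L)}_t$ to $[\Lambda^{-1},\Lambda]$ and normalise it. Let $\nu$ be uniform on these $M$ PDFs. For $t>M$, take $\widetilde f_t=(n+1)^{-1}\sum_{i=0}^n\nu_{t,i}$, define $\widetilde\theta_t$ as before, and continue with Steps 2 and 3.

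\begin{thm}\label{thm:5}
Under (H1)--(H3) and (H5), with $d$ and $A$ known and $n\ge2$, this forecast satisfies
\[
\cR(\widehat f)\le C\Big[N^{-2/(2+d)}+\ln^4(nN)\big\{(nN)^{-2/(2+d+p/s)}+n^{-1}\big\}\Big].
\]
\end{thm}
The computation consists of polynomially many $K$-means runs and singular value decompositions, and the convex programme \eqref{eq:LS}, all of size polynomial in $(N,n)$. We count an integral of an explicit function over $I$ as one operation.

\section{Conclusion}\label{sec:4}

Under (H1)--(H4), the difficulty of forecasting sampled densities is determined up to constants by the quantisation errors of their marginal law. When that law has low complexity, learning it across dates yields forecasts more accurate than single-sample density estimation can guarantee.

Three questions remain open. First, our bounds require a known, uniform H\"older bound, which excludes unbounded Gaussian log-densities. Second, we do not know whether the rate of Theorem~\ref{thm:2} can be reached in polynomial time without (H5). Third, we do not know whether a logarithmic loss is necessary in Theorem~\ref{thm:4}. The constants have not been optimised, and we make no claim about numerical performance.

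\appendix

\section{Proof of Proposition~\ref{prop}}

\subsection{Preliminaries}

\emph{Distances.} For PDFs with values in $[\Lambda^{-2},\Lambda^2]$,
\begin{equation}\label{eq:equiv}
\|f\ominus g\|_\cB^2\asymp\|f-g\|^2\asymp\KL(f,g),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Indeed, $\|f\ominus g\|_\cB\le\|\ln f-\ln g\|\le\Lambda^2\|f-g\|$. Conversely,
\[
\Lambda^{-2}\|f-g\|^2\le\int(f-g)\ln(f/g)=\int(f-g)(\clr f-\clr g)\le\|f-g\|\,\|f\ominus g\|_\cB.
\]
The second equivalence holds because $x\ln x-x+1\asymp(x-1)^2$ on $[\Lambda^{-4},\Lambda^4]$. Since $\Theta$ is convex and compact, the infimum defining $e_K$ is attained at points of $\Theta$.

\medskip\noindent\emph{Conditioning.} Let $\cG_t=\sigma(f_{t'},\bX_{t'}:t'\le t)$. By (H1), $\cG_t$ is independent of the later densities given $(f_{t'})_{t'\le t}$. Under (H2), therefore, $\E(\theta_{t+1}\mid\cG_t)=m(\theta_t)$, and this lies in $\BB$. In the upper bounds we may thus compose $m$ with the projection on $\BB$ and assume $\|m(x)\|\le R$ for all $x$.

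\medskip\noindent\emph{Mixtures.} Write $\nu^{(k)}=\int g^{\otimes k}\nu(dg)$. Let $\nu$ be uniform on fixed PDFs $g_1,\dots,g_K$, and let $k\le n$. Convexity, the chain rule for $\KL$ and the inequality $\nu^{(k+1)}\ge g_j^{\otimes(k+1)}/K$ give
\begin{equation}\label{eq:mix}
\E\Big\{\KL\Big(f_t,\frac1{k+1}\sum_{i=0}^k\nu_{t,i}\Big)\,\Big|\,f_t\Big\}\le\frac{\KL(f_t^{\otimes(k+1)},\nu^{(k+1)})}{k+1}\le\min_j\KL(f_t,g_j)+\frac{\ln K}{k+1}.
\end{equation}
Taking an optimal quantiser and $k=n'$, we obtain
\begin{equation}\label{eq:beta}
\beta_{n'}\le C(e_K^2+n^{-1}\ln K)\qquad\text{for all }K\ge1 .
\end{equation}

The next lemma is the only place where the upper bounds use mixing.

\begin{lem}\label{lem:T}
Assume (H1) and (H3). Let $U:\BB\to[0,C]$ be a random $2$-Lipschitz function, which may depend arbitrarily on the data. For $T,T'\in\{T_1,T_2,T_3\}$ and every $K\ge1$,
\[
\E\av_{T'}U(\theta_t)^2\le C\{\E\av_TU(\theta_t)^2+e_K^2+K/N\}.
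\]
If $U$ is $\cG_{3M+1}$-measurable, the same bound holds for $\E U(\theta_{N+1})^2$.
\end{lem}
\emph{Proof.} Take an optimal quantiser $x_1,\dots,x_K$, and let its Voronoi cells $V_j$ have probabilities $\pi_j$. Discard the null cells. For $\theta\in V_j$, each of $U(\theta)^2$ and $U(x_j)^2$ is at most twice the other plus $8\|\theta-x_j\|^2$. At a cost $Ce_K^2$, we may thus replace every $\theta_t$ by its quantised value.

Let $\pi_j^T$ be the empirical frequency of $V_j$ over $T$. Since $\sum_k\rho(k)<\infty$, we have $\E(\pi_j^T-\pi_j)^2\le C\pi_j/N$. Moreover,
\[
\pi_j\le2\pi_j^T+(\pi_j^T-\pi_j)^2/\pi_j,\qquad \pi_j^{T'}\le2\pi_j+(\pi_j^{T'}-\pi_j)^2/\pi_j .
\]
Multiply by the bounded variable $U(x_j)^2$, sum over $j$ and take expectations. This gives the stated bound for $\sum_j\pi_j\E U(x_j)^2$, and then the first claim.

For the second claim, condition $U(x_j)^2$ on $(f_t)_{t\le3M+1}$. Since $N-3M\ge M$,
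\[
\sum_j\big|\mathrm{Cov}\big(U(x_j)^2,1\{\theta_{N+1}\in V_j\}\big)\big|\le C\rho(M)\sum_j\sqrt{\pi_j}\le C\sqrt K/N. \qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:Z}}

For $f\in\cF$, the projections of Section~\ref{sec:3} satisfy $\|f-\Pi_jf\|_\infty\le C2^{-js}$. Their kernels are bounded by $C2^{jp}$ and vanish unless both arguments lie in the same cube.

Put $\gamma_0=\min\{s/(2p),1/4\}$ and $k_0=\lceil1/(2\gamma_0)\rceil$. If $n\le k_0$, take $Z_D=0$. Otherwise take $k_0+1$ disjoint subsamples of size $\lfloor n/(k_0+1)\rfloor$, with projection estimators $\widehat\Pi_j^{(l)}$, $0\le l\le k_0$. At each point these have mean $\Pi_jf$ and variance at most $C2^{jp}/n$.

Let $j_0$ be maximal with $2^{j_0p}\le\sqrt n$, and let $g$ be $\widehat\Pi_{j_0}^{(0)}$ clipped to $[\Lambda^{-1},\Lambda]$. By Rosenthal's inequality, uniformly on $I$,
\begin{equation}\label{eq:pilot}
\E|g-f|^{k_0+1}\le Cn^{-\gamma_0(k_0+1)}\le Cn^{-1/2}.
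\end{equation}
Let $J\ge0$ be minimal with $2^{(j_0+J)p}\ge\min(D,n^{p/(2s)})$. Then
\begin{equation}\label{eq:J}
J\le C\ln(2n),\qquad2^{-(j_0+J)s}\le D^{-s/p}+n^{-1/2},\qquad2^{(j_0+J)p}\le C(n+D).
\end{equation}
Set $\widehat r_0^{(l)}=\widehat\Pi_{j_0}^{(l)}-g$ and $\widehat r_i^{(l)}=\widehat\Pi_{j_0+i}^{(l)}-\widehat\Pi_{j_0+i-1}^{(l)}$ for $i\ge1$. Define
\[
Z^\circ=\ln g+\sum_{k=1}^{k_0}\frac{(-1)^{k-1}}{k\,g^k}\sum_{i_1+\dots+i_k\le J}\ \prod_{l=1}^k\widehat r^{(l)}_{i_l},\qquad Z_D=Z^\circ-\int_IZ^\circ ,
\]
where the indices $i_l$ are nonnegative. Centring is an orthogonal projection, so it suffices to bound $\E Z^\circ-\ln f$ and $\E(Z^\circ)^2$ pointwise.

\medskip\noindent\emph{Bias.} Given $g$, the factors in each product are independent. Their means $r_i$ satisfy $\sum_ir_i=f-g$, $|r_0|\le C$ and $|r_i|\le C2^{-(j_0+i)s}$ for $i\ge1$. Without the restriction on the indices, the products of means would add up to the Taylor polynomial of $\ln f$ at $g$, whose remainder is controlled by \eqref{eq:pilot}. The omitted products with exactly $l\ge1$ nonzero indices contribute at most
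\[
C\sum_{i>J}i^{l-1}2^{-(lj_0+i)s}\le C2^{-(j_0+J)s}\{(J+1)2^{-j_0s}\}^{l-1}\le C2^{-(j_0+J)s},
\]
because $2^{j_0s}\ge cn^{s/(2p)}$. Now apply \eqref{eq:J}.

\medskip\noindent\emph{Second moment.} Given $g$, the root mean square of $\widehat r_i^{(l)}$ is at most $C(2^{-is}+\sigma_i)$, where $\sigma_i^2=2^{(j_0+i)p}/n$. Apply Minkowski's inequality and independence, and expand the products. The terms with no factor $\sigma_i$ sum to at most $C$. Since $\sigma_0\le n^{-1/4}$, those with $l\ge1$ such factors sum to at most
\[
C\sum_{i\le J}(J+1)^{l-1}\sigma_0^l\,2^{ip/2}\le C\sigma_J\{(J+1)\sigma_0\}^{l-1}\le C\sigma_J.
\]
By \eqref{eq:J}, $\sigma_J^2\le C(1+D/n)$. \hfill$\square$

\subsection{Proof of (i)}

In both parts of the proposition, let $K$ attain $\Delta$. We may assume $K\le M$, since otherwise $\Delta\ge1/4$ and the claims follow from boundedness.

The weights $w(\nu)$ sum to at most one. The mixture weights telescope, so for every candidate $\nu$,
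\[
\prod_{t=1}^M\prod_{i=n'}^{n-1}g_{1,t,i}(X_{t,i+1})\ge w(\nu)\prod_{t=1}^M\prod_{i=n'}^{n-1}\nu_{t,i}(X_{t,i+1}).
\]
Given the densities and all earlier draws, $X_{t,i+1}$ has density $f_t$. Divide by the product of the $f_t(X_{t,i+1})$ and take expected logarithms. Stationarity and convexity then give, for every $t>M$,
\begin{equation}\label{eq:regret}
\E\KL(f_t,\widetilde f_t)\le\frac1{n-n'}\sum_{i=n'}^{n-1}\E\KL(f_1,\nu_{1,i})+\frac{\ln\{1/w(\nu)\}}{M(n-n')} .
\end{equation}

The predictive density $\mu_{1,i}$ under the true prior is the posterior mean of $f_1$. Hence
\[
\E\KL(f_1,\nu_{1,i})=\E\KL(f_1,\mu_{1,i})+\E\KL(\mu_{1,i},\nu_{1,i}),
\]
and $\mu_{1,i}$ minimises the expected divergence among estimators based on $i$ draws. For $i\ge n'$, compare it with $\clr^{-1}\E(\theta_1\mid X_{1,1},\dots,X_{1,n'})\in\cF$. By \eqref{eq:equiv}, the first term on the right is at most $C\beta_{n'}$. By the chain rule, the second terms sum to at most $\KL(\mu^{(n)},\nu^{(n)})$.

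It remains to choose $\nu$. Move the points of an optimal $K$-quantiser to their nearest neighbours in $\mathcal N_K$. Let $\mu'$ give these points the probabilities $\pi_j$ of the original cells. Joint convexity of $\KL$ yields $\KL(\mu^{(n)},\mu'^{(n)})\le Cn(e_K^2+h_K^2)$. List the $j$th point $\lceil K\pi_j\rceil$ times, and pad the list to length $2K$. The resulting candidate satisfies $\nu\ge\mu'/2$, so
\[
\KL(\mu^{(n)},\nu^{(n)})\le\ln2+Cn(e_K^2+h_K^2),\qquad\ln\{1/w(\nu)\}\le CKh_K^{-p/s}=CnNh_K^2 .
\]
Insert these bounds in \eqref{eq:regret}, and use $h_K^2\le v_K$ and \eqref{eq:equiv}. \hfill$\square$

\subsection{Proof of (ii)}

Write $W=\delta^2+n^{-1}+\Delta$.

\medskip\noindent\emph{The cells.} Comparing with an optimal quantiser of $\mu$ gives
\begin{equation}\label{eq:crit}
\E(\widehat e_{\widehat K}^{\,2}+v_{\widehat K})\le\E\widehat e_K^{\,2}+v_K\le CW .
\end{equation}
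Bound the minimum defining $\psi(\widetilde\theta_t)$ by the term of the cluster containing $t$. This shows that $\av_{T_2}\psi(\widetilde\theta_t)\le\widehat e_{\widehat K}^{\,2}+\widehat K\lambda=\widehat e_{\widehat K}^{\,2}+v_{\widehat K}$. The function $\sqrt\psi$ is $1$-Lipschitz and $\cG_{2M}$-measurable. It is bounded on $\BB$, because some $\widehat\pi_k$ is at least $1/\widehat K$ and $v_{\widehat K}\le2$. Lemma~\ref{lem:T} therefore gives
\begin{equation}\label{eq:psi}
\E\av_{T_3}\Big\{\|\theta_t-c_{k(t)}\|^2+\frac\lambda{\widehat\pi_{k(t)}}\Big\}+\E\|\theta_{N+1}-c_{k(N+1)}\|^2\le CW .
\end{equation}

\noindent\emph{The responses.} For $t\in T_3$, write $Z_{t+1}=m(c_{k(t)})+b_t+\zeta_t$, where $\zeta_t=Z_{t+1}-\E(Z_{t+1}\mid\cG_t)$. Since $D$ is $\cG_{2M}$-measurable, Lemma~\ref{lem:Z} and (H2) give
\[
\|b_t\|^2\le C\{\|\theta_t-c_{k(t)}\|^2+v_{\widehat K}+n^{-1}\},\qquad\E(\|\zeta_t\|^2\mid\cG_t)\le CN\lambda .
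\]
Thus $\E\av_{T_3}\|b_t\|^2\le CW$. Put $S_k=\sum_{t\in T_3}1\{k(t)=k\}\zeta_t$ and $Q_0=\sum_k\|S_k\|^2/(M^2\widehat\pi_k)$. The index $k(t)$ is $\cG_t$-measurable and the $\widehat\pi_k$ are $\cG_{2M}$-measurable. Orthogonality of martingale differences and \eqref{eq:psi} yield
\[
\E Q_0\le C\,\E\av_{T_3}(\lambda/\widehat\pi_{k(t)})\le CW .
\]

\noindent\emph{The fit.} Let $\chi_k=\alpha_k-m(c_k)$, and set
\[
Q_1=\av_{T_3}\|\chi_{k(t)}\|^2,\qquad Q_2=\sum_k\widehat\pi_k\|\chi_k\|^2,\qquad U(x)=\min_k\{\|\chi_k\|+2\|x-c_k\|\}.
\]
The function $U$ is bounded on $\BB$, $2$-Lipschitz and $\cG_{3M+1}$-measurable. The constraints in \eqref{eq:LS} imply $\|\chi_k-\chi_l\|\le2\|c_k-c_l\|$, so $U(c_k)=\|\chi_k\|$. By \eqref{eq:psi}, $\E\av_{T_3}U(\theta_t)^2\le C(\E Q_1+W)$. Lemma~\ref{lem:T} and \eqref{eq:crit} then give
\begin{equation}\label{eq:Q2}
\E Q_2+\E U(\theta_{N+1})^2\le C(\E Q_1+W).
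\end{equation}

The vectors $m(c_k)$ satisfy the inequalities in \eqref{eq:LS}. Projecting them on the span of the responses preserves these inequalities and does not increase the criterion. Comparing the two values of the criterion, we obtain
\[
Q_1\le2\av_{T_3}\langle b_t+\zeta_t,\chi_{k(t)}\rangle+N^{-1}\le2(Q_1\av_{T_3}\|b_t\|^2)^{1/2}+2(Q_0Q_2)^{1/2}+N^{-1}.
\]
By \eqref{eq:Q2} and the Cauchy--Schwarz inequality, $\E Q_1\le C\{W(\E Q_1+W)\}^{1/2}$. Hence $\E Q_1\le CW$. Finally,
\[
\|\alpha_{k(N+1)}-m(\theta_{N+1})\|\le U(\theta_{N+1})+3\|\theta_{N+1}-c_{k(N+1)}\|,
\]
and \eqref{eq:psi} and \eqref{eq:Q2} complete the proof. \hfill$\square$

\section{Proof of the main results}

\subsection{Preliminaries for the lower bounds}

We use two standard facts.
\begin{itemize}
\item \emph{Assouad's lemma} (Tsybakov, 2009). Consider laws indexed by sign vectors $\omega$, such that changing one sign gives a divergence of at most $1/2$. Then any estimator of any one sign errs with probability at least $1/4$, on average over $\omega$.
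\item If every transition law of a stationary Markov chain dominates $1-2q$ times a fixed probability, its uniform mixing coefficients are at most $(2q)^k$. Hence $\rho(k)\le2(2q)^{k/2}$ (Bradley, 2005), and (H3) holds when $q$ is a sufficiently small constant.
\end{itemize}
Fix disjoint cubes $I_1,I_2,I_3\subset I$. In any of them, and for any $B\ge1$, rescaling a smooth bump of integral zero gives orthonormal functions $\varphi_1,\dots,\varphi_B$ with disjoint supports. For $\omega\in\{\pm1\}^B$,
\begin{equation}\label{eq:bump}
y_\omega=\tau B^{-1/2}\sum_{b=1}^B\omega_b\varphi_b\quad\text{satisfies}\quad\|y_\omega\|=\tau,\quad\|y_\omega\|_{C^s}\le C\tau B^{s/p}.
\end{equation}

\begin{lem}\label{lem:L}
Let $z_1,\dots,z_K$ be supported in $I_1$ and $u\ne0$ be supported in $I_2$, all in $\mathcal L^2_0(I)$ and with $C^s$ norm at most $R/3$. Suppose that $\|z_k-z_l\|\ge h$ for $k\ne l$, where $0<h\le1$. There is a family of Markov chains satisfying (H1)--(H3) over which the minimax risk is at least $c\min(h^2,v_K)$, where $c$ also depends on $\|u\|$. Each chain has the $2K$ states $z_k$ and $z_k'=z_k+u+y_k$, with $y_k$ supported in $I_3$ and $\|y_k\|\le h$.
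\end{lem}
\emph{Proof.} From $z_k$, the chain moves to $z_k'$ with probability $q_k$. Otherwise, and always from $z_k'$, it moves to a uniformly chosen $z_l$. We take $|q_k-q|\le qh/2$ for a small constant $q\le1/4$. With $\bar z$ the mean of the $z_k$, the conditional means are
\[
m(z_k)=\bar z+q_k(z_k'-\bar z),\qquad m(z_k')=\bar z .
\]
Disjointness of the supports gives $\|z_k'-\bar z\|\ge\|u\|$, $\|z_k-z_l'\|\ge\|u\|$ and
\begin{equation}\label{eq:bilip}
\|z_k-z_l\|\le\|z_k'-z_l'\|\le3\|z_k-z_l\| .
\end{equation}
The $y_k$ chosen below have $C^s$ norm at most $R/3$, so all states lie in $\Theta$. It follows that
\[
\|m(z_k)-m(z_l)\|\le q(6+2R)\|z_k-z_l\|,\qquad\|m(z_k)-m(z_l')\|\le4qR.
\]
For small $q$, therefore, $m$ is $\kappa$-Lipschitz on the states. Kirszbraun's theorem extends it to the whole Hilbert space with the same constant. Thus (H1)--(H3) hold for the stationary chain, which gives $z_k$ and $z_k'$ probabilities proportional to $1$ and $q_k$.

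Given the past, $\theta_{N+1}=z_k$ with probability at least $1/(2K)$. Hence
\begin{equation}\label{eq:red}
\cR(\widehat f)\ge\frac1{2K}\sum_{k=1}^K\E\|\widehat\theta_k-m(z_k)\|^2,
\end{equation}
where $\widehat\theta_k$ is $\clr\widehat f$ computed from $\bX_1,\dots,\bX_N$ and an independent sample from $\clr^{-1}z_k$. To bound divergences, we also reveal the labels of the first $N$ states.

\emph{First family.} Take $y_k=0$ and $q_k=q(1+\omega_k\tau)$, with $\tau^2=c\min(h^2,K/N)$. Changing $\omega_k$ affects only the transition from $z_k$, a state of probability at most $1/K$. It multiplies the stationary probability of $z_k'$ by $1+O(\tau)$, and the others by $1+O(\tau/K)$. The divergence is thus at most $CN\tau^2/K\le1/2$. The change moves $m(z_k)$ by at least $2q\tau\|u\|$. Assouad's lemma and \eqref{eq:red} give a risk of at least $c\min(h^2,K/N)$.

\emph{Second family.} Take $q_k=q$. Put $h_*=\min[h,\{K/(nN)\}^{\gamma/2}]$, $B=\lceil h_*^{-p/s}\rceil$ and $\tau=ch_*$. Let each $y_k$ have the form \eqref{eq:bump} in $I_3$, with its own $B$ signs. For small $c$, $\|y_k\|_{C^s}\le R/3$. Changing one sign of $y_k$ affects only the samples drawn in state $z_k'$. By \eqref{eq:equiv}, the divergence is at most $C(N/K)\,n\tau^2/B\le1/2$. The change moves the corresponding coordinate of $m(z_k)$ by $2q\tau B^{-1/2}$. Summing over coordinates in \eqref{eq:red} gives a risk of at least $ch_*^2$. \hfill$\square$

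\subsection{Proof of Theorem~\ref{thm:1}}

Part (i) follows from Proposition~\ref{prop}. For (ii), let the chain stay in place with a small probability $q\le\kappa$, and otherwise draw a fresh state from $\mu$. Then $m(x)=qx+(1-q)\E\theta_1$, and (H1)--(H3) hold. Given that a fresh state is drawn at date $N+1$, it has law $\mu$ and is independent of the earlier samples. Every forecast therefore has risk at least $(1-q)q^2\beta_n$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2}}

The upper bound follows from Theorem~\ref{thm:1} and \eqref{eq:beta}. Put $r_K=v_K+n^{-1}\ln(2K)$. We show that, for every $K$, the minimax risk is at least $c\min(\varepsilon_K^2,r_K)$. Recall that $\varepsilon_{2K}\ge\eta\varepsilon_K$.

\medskip\noindent\emph{The term $v_K$.} Let $B=\lceil8\ln(2K)\rceil$. By the Gilbert--Varshamov bound, there are at least $e^{B/8}\ge K$ sign vectors with mutual Hamming distances at least $B/4$. Use $K$ of them in \eqref{eq:bump}, in $I_1$ and with $\tau=h=c\varepsilon_{2K}$. The resulting $z_k$ have norm $h$ and mutual distances at least $h$. Their $C^s$ norms are at most $R/3$, by the last condition in (H4).

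Take a fixed admissible $u$ with $\|u\|\le\eta/2$. Each chain of Lemma~\ref{lem:L} has $2K$ states, all within $2h$ of $0$ or $u$. Hence $e_1\le\eta/2+2h$, $e_j\le2h$ for $2\le j<2K$, and $e_j=0$ for $j\ge2K$. Thus (H4) holds for small $c$, and the risk is at least $c\min(\varepsilon_K^2,v_K)$.

\medskip\noindent\emph{The term $n^{-1}\ln(2K)$.} Let $\mu$ be uniform on the functions \eqref{eq:bump}, with $B=\lfloor\log_2(2K)\rfloor$ and $\tau^2=c\min(\varepsilon_{2K}^2,B/n)$. There are at most $2K$ of them. They lie in $\Theta$ and have norm at most $\varepsilon_{2K}$, so (H4) holds. Changing one sign gives a divergence of at most $Cn\tau^2/B\le1/2$ for an $n$-sample. Assouad's lemma yields $\beta_n\ge\tau^2/4$, and Theorem~\ref{thm:1}(ii) applies.

\medskip\noindent\emph{Choice of $K$.} Let $K_*$ be the first $K$ with $r_K\ge\varepsilon_K^2$. If $K_*=1$, the lower bound is at least $c\eta^2$, whereas the claimed rate is at most $C$. Otherwise take $K=K_*-1$. Then $\min(\varepsilon_K^2,r_K)=r_K\ge r_{K_*}/2\ge(\varepsilon_{K_*}^2+r_{K_*})/4$. \hfill$\square$

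\subsection{Proof of Theorem~\ref{thm:3}}

\emph{Upper bound.} Let $S\subset\cF$ be the support of $\mu$. By \eqref{eq:equiv}, (H5) also holds for the $\mathcal L^2$ distance on $S$, with a different constant. In either distance, $S$ is covered by $K$ balls of radius $CK^{-1/d}$. This gives $\Delta\le C\{N^{-2/(2+d)}+(nN)^{-2/(2+d+p/s)}\}$. By Theorem~\ref{thm:1}, it remains to prove $\beta_k\le C/k$ for $k\ge1$, which is the classical local entropy argument of Le Cam and Birg\'e.

Take a maximal $r$-separated subset of $S$ in $\mathcal L^2$, with $r=k^{-1/2}$. Given $k$ draws from $f\in S$, let $\widehat g$ minimise $\|g\|^2-2k^{-1}\sum_ig(X_i)$ over this subset. Some point $g_0$ of the subset is within $r$ of $f$. If $x=\|g-f\|\ge2r$, then $\widehat g=g$ forces the empirical mean of $g-g_0$ to exceed its expectation by at least $3x^2/8$. The summands are bounded and have variance at most $Cx^2$. By Bernstein's inequality, this event has probability at most $e^{-ckx^2}$. At most $C2^{id}$ points of the subset have $x\le2^{i+1}r$, so
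\[
\E\|\widehat g-f\|^2\le4r^2+Cr^2\sum_{i\ge1}2^{i(d+2)}e^{-c4^i}\le C/k .
\]
By \eqref{eq:equiv}, $\beta_k\le C/k$.

\medskip\noindent\emph{Lower bound.} Fix $d$ orthonormal bumps in $I_1$. Let the $z_k$ form a grid of mesh $h$ in a small fixed cube of their span, so that $K\asymp h^{-d}$. By a volume comparison, the $z_k$ satisfy the packing bound in (H5) with constant $3^d$. By \eqref{eq:bilip}, the $z_k'$ satisfy it with constant $9^d$. Hence the chains of Lemma~\ref{lem:L} satisfy (H5). Choosing $h=cN^{-1/(2+d)}$, and then $h=c(nN)^{-1/(2+d+p/s)}$, gives the first two terms. The uniform law on two points at distance $cn^{-1/2}$ has $\beta_n\ge c/n$, so Theorem~\ref{thm:1}(ii) gives the third. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:5}}

Let $\ell=\ln(nN)$ and $E_i=\av_{T_1}\|\bar f_t^{(i)}-f_t\|^2$. The range of $\Pi_j$ has dimension $D_j\le Ch^{-p/s}$, so $KD_j\le CnNh^2$. We show that each round halves the expected error, up to an additive term $C\ell^4h^2$.

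\medskip\noindent\emph{Low rank within clusters.} Let $c(t)$ be the centre of the cluster containing $t$ in round $i$. Either $K=M$, or $K$ balls of radius $Ch$ cover $S$. The optimal distortion is therefore at most $2E_{i-1}+Ch^2$, and
\[
\av_{T_1}\|f_t-c(t)\|^2\le30E_{i-1}+Ch^2.
\]
Around each centre $c_0$, consider the balls with dyadic radii $r'$ ranging from $n^{-1/2}$ to a constant. Take an $(r'/40)$-net of the part of $S$ in each ball. By (H5), these nets have at most $k_*$ points in total, if $C_*$ is large enough. Every $f\in S$ is within $\max(\|f-c_0\|,n^{-1/2})/20$ of one of them.

For a cluster $T$, let $F_T$ be the matrix with rows $\Pi_jf_t$, $t\in T$. Replacing each $f_t$ by its net point gives a matrix $G_T$ of rank at most $k_*$. In the Frobenius norm,
\begin{equation}\label{eq:rank}
\frac1M\sum_T\|G_T-F_T\|_{\rm F}^2\le\frac{30}{400}E_{i-1}+Ch^2 .
\end{equation}

\noindent\emph{Truncation.} Let $F_T+\Xi_T$ be the data matrix and $\widehat F_T$ its truncation. Since $\widehat F_T-G_T$ has rank at most $2k_*$, optimality of $\widehat F_T$ gives
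\[
\|\widehat F_T-F_T\|_{\rm F}^2-\|G_T-F_T\|_{\rm F}^2\le2\langle\Xi_T,\widehat F_T-G_T\rangle\le\sqrt{8k_*}\,\|\Xi_T\|_{\rm op}\|\widehat F_T-G_T\|_{\rm F}.
\]
By the triangle inequality,
\begin{equation}\label{eq:svd}
\|\widehat F_T-F_T\|_{\rm F}\le\|G_T-F_T\|_{\rm F}+\sqrt{8k_*}\,\|\Xi_T\|_{\rm op}.
\end{equation}

\noindent\emph{Noise.} We use the following bound of Tropp (2016). If $\Xi$ is a sum of independent centred $d_1\times d_2$ matrices, each of operator norm at most $b$, then
\[
\E\|\Xi\|_{\rm op}^2\le C\ln^2(d_1+d_2)\,\big(\|\E\,\Xi\Xi^\top\|_{\rm op}+\|\E\,\Xi^\top\Xi\|_{\rm op}+b^2\big).
\]
Condition on the densities and on the subsamples of earlier rounds. This fixes the clusters, and $\Xi_T$ has one independent summand per draw. With $n_1=\lfloor n/L\rfloor$, the three terms in parentheses are at most $CD_j/n_1$, $\Lambda|T|/n_1$ and $CD_j/n_1^2$. Hence
\[
\frac1M\,\E\sum_T\|\Xi_T\|_{\rm op}^2\le C\ell^3\,\frac{KD_j+M}{nM}\le C\ell^3h^2.
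\]
Combine this with \eqref{eq:rank}, \eqref{eq:svd} and $\|f_t-\Pi_jf_t\|\le Ch$, using $(x+y+z)^2\le3(x^2+y^2+z^2)$. The final projection cannot increase the distance to $f_t$. We obtain $\E E_i\le\frac12\E E_{i-1}+C\ell^4h^2$. Since $E_0\le\Lambda^2$ and $2^{-L}\le h^2$, it follows that $\E E_L\le C\ell^4h^2$.

\medskip\noindent\emph{Later dates.} Let $U(x)$ be the distance from $x$ to the $\clr$ transforms of the $M$ clipped and normalised PDFs. It is bounded on $\BB$, $1$-Lipschitz and $\cG_M$-measurable, and $\av_{T_1}U(\theta_t)^2\le\Lambda^2E_L$. For $t>M$, apply \eqref{eq:mix} conditionally on $\cG_M$ and use \eqref{eq:equiv}:
\[
\E\|\widetilde\theta_t-\theta_t\|^2\le C\{\E U(\theta_t)^2+\ell/n\}.
\]
Lemma~\ref{lem:T}, with a quantiser of size $\lceil N^{d/(2+d)}\rceil$, gives $\delta^2\le C(\ell^4h^2+N^{-2/(2+d)})$. Proposition~\ref{prop}(ii) completes the proof. \hfill$\square$

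\section{Extension to non-mixing series: proof of Theorem~\ref{thm:4}}

We may assume $K\le N$. Keep Step 1, whose analysis does not use (H3). Extended to all dates, it makes $(\theta_t,\bX_t,\widetilde\theta_t)$ stationary. In this appendix, let
\[
\delta^2=\E\|\widetilde\theta_t-\theta_t\|^2,\qquad D=(nN/K)^{p/(2s+p)},\qquad\lambda=(1+D/n)\ln N,\qquad Z_t=Z_D(\bX_t).
\]

\noindent\emph{Sequential rule.} At the starting date, make $\widetilde\theta_t$ a centre. At each later date, let $d_t$ be the distance from $\widetilde\theta_t$ to the existing centres, and make $\widetilde\theta_t$ a new centre with probability $\min(1,d_t^2/\lambda)$. Then assign $t$ to its nearest centre $c(t)$. Forecast $\theta_{t+1}$ by the mean $\widehat\theta_{t+1}$ of the $Z_{t'+1}$ over earlier dates $t'$ with the same centre, or by $0$ if there are none. We analyse a run of $M$ dates, in which $H$ centres are created.

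\medskip\noindent\emph{Centres.} Condition on the data. Fix an optimal $K$-quantiser of $\mu$. Let $r_t$ be the larger of $N^{-1/2}$ and the distance from $\widetilde\theta_t$ to that quantiser. Group the dates by their nearest quantiser point and by the dyadic range of $r_t$. There are at most $CK\ln N$ groups.

Within a group, the creation probabilities up to and including the first creation have expected sum at most one. After that creation, $d_t\le3r_t$ for every date in the group. Since $d_t\le2R$ and $\lambda\ge1$, the quantity $\|\widetilde\theta_t-c(t)\|^2$ is at most $C\lambda$ times the creation probability at $t$. Taking expectations,
\begin{equation}\label{eq:fac}
\E\Big\{\lambda H+\sum_t\|\widetilde\theta_t-c(t)\|^2\Big\}\le C\{\lambda K\ln N+M(e_K^2+\delta^2+N^{-1})\}.
\end{equation}

\noindent\emph{Forecast errors.} Enlarge $\cG_t$ by the random choices made up to date $t$. Write $Z_{t+1}=m(c(t))+b_t+\zeta_t$ as before, so that
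\[
\|b_t\|^2\le C\{\|\theta_t-c(t)\|^2+v_K+n^{-1}\},\qquad\E(\|\zeta_t\|^2\mid\cG_t)\le C(1+D/n).
\]
At the first visit to a centre, the squared error $\|\widehat\theta_{t+1}-m(\theta_t)\|^2$ is at most $R^2$. At visit $l+1$, the error is the sum of three terms: $m(c(t))-m(\theta_t)$, the mean of the first $l$ biases, and the mean of the first $l$ noise terms.

By Hardy's inequality, the squared norms of the bias means sum to at most $4\sum_t\|b_t\|^2$. The event that $t$ is among the first $l$ visits to the $k$th centre belongs to $\cG_t$. The corresponding sum of noise terms thus has second moment at most $Cl(1+D/n)P(H\ge k)$. Dividing by $l^2$ and summing over $l\le M$ and $k$ gives at most $C\lambda\E H$. Since $\lambda K\ln N/N=v_K\ln^2N$, \eqref{eq:fac} yields
\[
\frac1M\sum_t\E\|\widehat\theta_{t+1}-m(\theta_t)\|^2\le C(\delta^2+n^{-1}+e_K^2+v_K\ln^2N).
\]

\noindent\emph{The last date.} Start one run at each of the dates $N-M+2,\dots,N+1$, and average their forecasts of $\theta_{N+2}$. By stationarity and convexity, this average obeys the last bound, and so does its expectation over the random choices. Proposition~\ref{prop}(i) bounds $\delta^2$, which proves the inequality. The statement on minimax risks follows from \eqref{eq:beta} under (H4), and from $\beta_{n'}\le C/n$ under (H5). \hfill$\square$

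\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Ahmadian, S., Norouzi-Fard, A., Svensson, O. and Ward, J. (2020). Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{SIAM Journal on Computing} 49.

Allard, W. K., Chen, G. and Maggioni, M. (2012). Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. \emph{Applied and Computational Harmonic Analysis} 32.

Baxter, J. (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. \emph{Machine Learning} 28.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2.

Egozcue, J. J., D\'iaz-Barrero, J. L. and Pawlowsky-Glahn, V. (2006). Hilbert space of probability density functions based on Aitchison geometry. \emph{Acta Mathematica Sinica} 22.

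Ferraty, F. and Shang, H. L. (2025). Density-valued time series: Nonparametric density-on-density regression. arXiv:2503.22904.

Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}. Springer.

Kambhatla, N. and Leen, T. K. (1997). Dimension reduction by local principal component analysis. \emph{Neural Computation} 9.

Kneip, A. and Utikal, K. J. (2001). Inference for density families using functional principal component analysis. \emph{Journal of the American Statistical Association} 96.

Kokoszka, P., Miao, H., Petersen, A. and Shang, H. L. (2019). Forecasting of density functions with an application to cross-sectional and intraday returns. \emph{International Journal of Forecasting} 35.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{American Mathematical Society Translations} (2) 17.

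Lin, Z. and Yao, F. (2021). Functional regression on the manifold with contamination. \emph{Biometrika} 108.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electronic Journal of Statistics} 6.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22.

Meyerson, A. (2001). Online facility location. \emph{Proceedings of FOCS}.

Oliva, J., P\'oczos, B. and Schneider, J. (2013). Distribution to distribution regression. \emph{Proceedings of ICML}.

P\'oczos, B., Rinaldo, A., Singh, A. and Wasserman, L. (2013). Distribution-free distribution regression. \emph{Proceedings of AISTATS}; arXiv:1302.0082.

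Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium} 1.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Szab\'o, Z., Sriperumbudur, B. K., P\'oczos, B. and Gretton, A. (2016). Learning theory for distribution regression. \emph{Journal of Machine Learning Research} 17.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. \emph{High Dimensional Probability VII}. Birkh\"auser.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27.

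}
\end{document}
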